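# ONE COMPARISON LEMMA PROVES MULTI-STEP RETENTION IN LATENT WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A latent world model is useful for manipulation only if its embedding keeps the state of the object. The multi-step retention theorem of ConTent (Anonymous, 2026) bounds the error of decoding that state, once at zero loss and once at arbitrary loss under an observability inequality that may fail with probability $\delta$. The original proof treats the two bounds separately. We show that both are substitutions into *one comparison lemma*, which is proved by expanding a square. The vector substituted is a *prediction residual*, and the failure of observability is paid for by a *pointwise penalty*. The proof keeps the hypotheses and constants of the theorem. Two further substitutions lower its constant $2\sqrt2$ to $2$ and give a bound that needs no fourth moment.

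## 1 INTRODUCTION

A robot that plans in a latent space can act only on what its encoder has kept. Joint-embedding world models are trained to predict their own next embedding (Maes et al., 2026), which does not oblige them to keep the manipulated object. Predicting a physical signal can help: Tan et al. (2026) find that contact stiffness becomes decodable when touch is a target. Anonymous (2026) use the contact force as the target and justify this by their Theorem 1, on multi-step retention. Theirs is the only earlier proof of that theorem we know of.

The tools behind the theorem are classical. States with equal embeddings have equal futures when the embedding predicts both itself and the target, which is the principle of bisimulation and self-predictive representations (Givan et al., 2003; Ni et al., 2024). A variance is half the mean squared distance between independent copies (see Boucheron et al., 2013, Chapter 3), so a contraction cannot increase it. Anonymous (2026) apply this identity conditionally on the embedding and the actions, and we take that step from them. In inverse problems, Gottschling et al. (2025) similarly bound reconstruction error by the distances between signals that share a measurement. When a Lipschitz-type condition holds only with high probability, a known remedy is to extend the function beyond the good set (Combes, 2015). Our penalty needs no extension theorem.

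This paper makes three contributions. (i) We state a comparison lemma that contains all the averaging the theorem requires. (ii) We derive both parts of the theorem from it by pointwise checks. (iii) We obtain two sharper bounds by changing only what is substituted.

## 2 PRELIMINARIES

We use the setting and notation of Anonymous (2026). A trajectory $(x_s,a_s)_{s=1}^T$ has states in $\mathbb R^n$ and actions in $\mathbb R^d$, and $(x,a,x')$ is a generic transition. A set $\Delta$ of $n_\Delta$ coordinates splits a state into the object $x_\Delta$ and the remainder $x_{\setminus\Delta}$. An encoder $h:\mathbb R^n\to\mathbb R^m$ gives embeddings $z_s=h(x_s)$, and each transition carries a target $\tau^*_s=\mathsf{aux}(x_s,a_s)\in\mathbb R^q$.

Norms are Euclidean, and a subscript $t{:}T$ denotes concatenation over those times. Maps and sets are measurable, and states, embeddings and targets are square integrable. Each minimum below ranges over all measurable maps and is attained by a conditional mean. Beyond the basic rules of conditional expectation, we use only the fact that one Euclidean random vector has a regular conditional distribution given another (Kallenberg, 2002, Theorems 6.3 and 6.4).

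## 3 ANALYSIS

This section states the theorem and Section 4 states the lemma. Appendix A proves both.

**Assumption 1: The world**

(i) **Independence.** The coordinates of $x$ are i.i.d. with mean zero and variance one.

(ii) **Stationarity.** Every $(x_s,a_s)$ has the law of $(x,a)$.

(iii) **Deterministic dynamics.** A fixed map $F$ gives $x'=F(x,a)$ and $x_{s+1}=F(x_s,a_s)$.

(iv) **Open-loop actions.** For each $s$, the sequence $a_{s:T}$ is independent of $x_s$.

Item (i) serves only to evaluate a fourth moment. Its original version also restricts the transitions, which we do not need.

**Definition 1: Errors and losses**

The *decoding error* of the object is

$$\mathsf{err}_\Delta(h):=\min_{\mathsf{dec}}\mathbb E\|x_\Delta-\mathsf{dec}(h(x))\|^2,$$

and $\mathsf{err}_{\setminus\Delta}(h)$ is the same quantity for $x_{\setminus\Delta}$. The *prediction term* and the *auxiliary loss* are

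$$\mathcal L_{\rm p}(h):=\min_{\mathsf{pred}}\mathbb E\|h(x')-\mathsf{pred}(h(x),a)\|^2,\qquad \mathcal L^*(h):=\min_{\mathsf{head}}\mathbb E\|\mathsf{aux}(x,a)-\mathsf{head}(h(x),a)\|^2 .$$

With $O:=(x_{\setminus\Delta,t:T},\,a_{t:T},\,\tau^*_{t:T})$, the *multi-step auxiliary loss* and the *observability residual* are

$$\mathcal L_t^{*(T)}(h):=\min_{\widehat\tau}\mathbb E\|\tau^*_{t:T}-\widehat\tau(z_t,a_{t:T})\|^2,\qquad \mathsf{risk}_t^{(T)}:=\min_\varphi\mathbb E\|x_{\Delta,t}-\varphi(O)\|^2. \tag{1}$$

The time blocks of $\widehat\tau$ are optimised independently, so the first quantity equals the sum of per-step minima in the original definition.

**Theorem 1: Multi-step retention (Anonymous, 2026)**

Under Assumption 1(ii)–(iv), the following hold for every encoder $h$ and every $1\le t\le T$.

(i) If $\mathcal L_{\rm p}(h)=\mathcal L^*(h)=\mathsf{err}_{\setminus\Delta}(h)=0$, then $\mathsf{err}_\Delta(h)\le\mathsf{risk}_t^{(T)}$.

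(ii) Let $\alpha>0$ and $\beta\ge0$, and let the segment $(x_{t:T},a_{t:T})$ belong to a set $\mathcal S_{t:T}$ with probability at least $1-\delta$. Suppose that

$$\alpha\|x_{\Delta,t}-\tilde x_{\Delta,t}\|\le\|\tau^*_{t:T}-\tilde\tau^*_{t:T}\|+\beta\|x_{\setminus\Delta,t}-\tilde x_{\setminus\Delta,t}\| \tag{2}$$

whenever two segments of $\mathcal S_{t:T}$ are generated by the same actions. Then

$$\mathsf{err}_\Delta(h)\le\frac2{\alpha^2}\Big(\mathcal L_t^{*(T)}(h)+\beta^2\,\mathsf{err}_{\setminus\Delta}(h)\Big)+2\sqrt{2\delta\,\mathbb E\|x_\Delta\|^4}. \tag{3}$$

If Assumption 1(i) also holds, then $\mathbb E\|x_\Delta\|^4=n_\Delta(n_\Delta-1+\mu_4)$, where $\mu_4:=\mathbb E[x_i^4]$.

For $\delta=0$ we read the last term of Equation (3) as zero, even if the fourth moment is infinite.

## 4 METHOD

**Starts and twins.** Fix $t$ and write $x:=x_t$, $z:=h(x)$ and $A:=a_{t:T}$. By stationarity, the decoding errors can be computed with this $x$. By determinism, the whole segment is a function of its *start* $(x,A)$.

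Call two starts $(x,A)$ and $(\tilde x,A)$ with the same actions *twins* if $h(x)=h(\tilde x)$. For a function $V=V(x,A)$ of the start, write $\tilde V:=V(\tilde x,A)$.

**Lemma 1: Comparison of twins**

Under Assumption 1(ii)–(iv), let a vector $W$ and a scalar $r\ge0$ be functions of the start. Suppose that, after a null set of starts is removed, all twins satisfy

$$\|x_\Delta-\tilde x_\Delta\|^2\le\|W-\tilde W\|^2+r+\tilde r. \tag{4}$$

Then $\mathsf{err}_\Delta(h)\le\mathbb E\|W\|^2+\mathbb E\,r$.

**Residuals and penalties.** Any quantity that twins share can be subtracted from $W$ without changing Equation (4). We can therefore take $W$ to be a target minus its prediction, and $\mathbb E\|W\|^2$ is then a loss of Definition 1 by definition. The penalty $r$ covers the twins to which Equation (2) does not apply. It is charged to each start separately, so no probability of an event involving two segments has to be estimated.

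## 5 DISCUSSION

Our proof shares three ingredients with the original (Anonymous, 2026, Appendix A.D): the conditionally independent copy, the propagation of zero one-step error along a trajectory, and the inequality $(u+v)^2\le2u^2+2v^2$. The remaining steps change as follows.

| Step | Original proof | This proof |
|---|---|---|
| Bounding the decoding error | A different argument for each part | Lemma 1 for both |
| Zero loss | Builds rollout maps recursively and composes readouts with them | Twins remain twins |
| Bringing in the losses | Identifies each loss with a conditional variance, using optimality of its head | Reads them off $\mathbb E\Vert W\Vert^2$ |
| Exceptional segments | A union bound on pairs, a split expectation, Cauchy–Schwarz and a fourth-moment bound for a difference | The scalar inequality $2s\le\varepsilon s^2+1/\varepsilon$, optimised in $\varepsilon$ |

The shorter argument also shows that Equation (2) is needed only for twins, that is, for states the encoder confuses. Other choices of $W$ and $r$ improve the bound with no further probabilistic work (Proposition 1, Appendix B).

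## AI USE STATEMENT

An AI system produced this paper, including its proofs. The proofs have not been formally verified.

## A PROOFS

### A.A PROOF OF LEMMA 1

We may assume $\mathbb E\|W\|^2+\mathbb E\,r<\infty$. Given $(z,A)$, let $\tilde x$ be an independent draw from the conditional law of $x$. Then $(z,\tilde x,A)$ has the law of $(z,x,A)$, so almost surely the two starts are twins and avoid the removed null set. For square-integrable $V=V(x,A)$, expanding the square gives

$$\tfrac12\,\mathbb E\|V-\tilde V\|^2=\mathbb E\|V\|^2-\mathbb E\big\|\mathbb E[V\mid z,A]\big\|^2. \tag{5}$$

For $V=x_\Delta-\mathbb E[x_\Delta\mid z]$ the last term is zero, because $A$ is independent of $x$. Applying Equation (5) to this $V$, then Equation (4), then Equation (5) to $W$,

$$\mathsf{err}_\Delta(h)\le\mathbb E\|V\|^2=\tfrac12\,\mathbb E\|x_\Delta-\tilde x_\Delta\|^2\le\tfrac12\,\mathbb E\|W-\tilde W\|^2+\mathbb E\,r\le\mathbb E\|W\|^2+\mathbb E\,r.\qquad\square$$

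### A.B PROOF OF THEOREM 1

Let $\mathsf{pred}$, $\mathsf{head}$, $\widehat\tau$ and $\varphi$ attain the minima of Definition 1, and let $\mathsf{dec}$ attain $\mathsf{err}_{\setminus\Delta}(h)$.

(i) Take

$$W:=x_\Delta-\varphi(O),\qquad r:=0.$$

By stationarity, outside a null set of starts the three zero losses give $z_{s+1}=\mathsf{pred}(z_s,a_s)$, $\tau_s^*=\mathsf{head}(z_s,a_s)$ and $x_{\setminus\Delta,s}=\mathsf{dec}(z_s)$ throughout the segment. By the first equation twins share every $z_s$, and by the other two they share $O$. Hence $W-\tilde W=x_\Delta-\tilde x_\Delta$, and Lemma 1 gives $\mathsf{err}_\Delta(h)\le\mathbb E\|W\|^2=\mathsf{risk}_t^{(T)}$.

(ii) Let $B$ be the set of starts whose segment lies outside $\mathcal S_{t:T}$. For $\varepsilon>0$ take

$$W:=\frac{\sqrt2}{\alpha}\Big(\tau^*_{t:T}-\widehat\tau(z,A),\ \ \beta\big(x_{\setminus\Delta}-\mathsf{dec}(z)\big)\Big),\qquad r:=\varepsilon\|x_\Delta\|^4+\frac2\varepsilon\,\mathbf 1_B .$$

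For twins, $\widehat\tau$ and $\mathsf{dec}$ cancel in $W-\tilde W$. If neither twin is in $B$, Equation (2) and $(u+v)^2\le2u^2+2v^2$ give $\|x_\Delta-\tilde x_\Delta\|^2\le\|W-\tilde W\|^2$. Otherwise

$$r+\tilde r\ge\Big(\varepsilon\|x_\Delta\|^4+\frac1\varepsilon\Big)+\Big(\varepsilon\|\tilde x_\Delta\|^4+\frac1\varepsilon\Big)\ge2\|x_\Delta\|^2+2\|\tilde x_\Delta\|^2\ge\|x_\Delta-\tilde x_\Delta\|^2 .$$

Equation (4) holds in both cases, so Lemma 1 gives

$$\mathsf{err}_\Delta(h)\le\frac2{\alpha^2}\Big(\mathcal L_t^{*(T)}(h)+\beta^2\,\mathsf{err}_{\setminus\Delta}(h)\Big)+\varepsilon\,\mathbb E\|x_\Delta\|^4+\frac{2\delta}\varepsilon .$$

The infimum over $\varepsilon$ is Equation (3). If $\delta=0$, then $B$ is null and $r=0$ suffices, whatever the fourth moment. Finally, under Assumption 1(i),

$$\mathbb E\|x_\Delta\|^4=\sum_{i,j\in\Delta}\mathbb E[x_i^2x_j^2]=n_\Delta\mu_4+n_\Delta(n_\Delta-1).\qquad\square$$

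## B SUPPLEMENTARY RESULTS

The proof of Theorem 1 does not use this appendix. Put

$$K:=\frac1{\alpha^2}\Big(\sqrt{\mathcal L_t^{*(T)}(h)}+\beta\sqrt{\mathsf{err}_{\setminus\Delta}(h)}\Big)^2,$$

which is at most the first term of Equation (3).

**Proposition 1: Two sharper bounds**

Under the hypotheses of Theorem 1(ii):

(i) $\mathsf{err}_\Delta(h)\le K+2\sqrt{\delta\,\mathbb E\|x_\Delta\|^4}$ whenever the fourth moment is finite;

(ii) $\mathsf{err}_\Delta(h)\le K+4\theta\delta+2\,\mathbb E\big(\|x_\Delta\|^2-\theta\big)_+$ for every $\theta\ge0$.

With $\theta=\delta^{-1/2}$, the excess over $K$ in part (ii) tends to zero with $\delta$ for any fixed square-integrable $x_\Delta$.

*Proof.* Keep $B$, $\widehat\tau$ and $\mathsf{dec}$ from Appendix A.B, and for $0<\rho<1$ let

$$W_\rho:=\frac1\alpha\left(\frac{\tau^*_{t:T}-\widehat\tau(z,A)}{\sqrt\rho},\ \ \frac{\beta\big(x_{\setminus\Delta}-\mathsf{dec}(z)\big)}{\sqrt{1-\rho}}\right).$$

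Then $\inf_\rho\mathbb E\|W_\rho\|^2=K$. Since $(u+v)^2\le u^2/\rho+v^2/(1-\rho)$, twins outside $B$ satisfy $\|x_\Delta-\tilde x_\Delta\|\le\|W_\rho-\tilde W_\rho\|$. In each part it therefore remains to check Equation (4) when at least one twin is in $B$.

(i) Let $\Phi(u):=\|u\|u$. We use an identity familiar from the $p$-Laplacian (Lindqvist, 2006), which is checked by expanding both sides:

$$2\langle\Phi(u)-\Phi(v),u-v\rangle=(\|u\|+\|v\|)\Big(\|u-v\|^2+(\|u\|-\|v\|)^2\Big).$$

The right side is at least $\|u-v\|^3$, so for $\varepsilon>0$

$$\|u-v\|^2\le2\|\Phi(u)-\Phi(v)\|\le\varepsilon\|\Phi(u)-\Phi(v)\|^2+1/\varepsilon .$$

Thus Equation (4) holds for $W=(W_\rho,\sqrt\varepsilon\,\Phi(x_\Delta))$ and $r=\mathbf 1_B/\varepsilon$. Lemma 1 bounds $\mathsf{err}_\Delta(h)$ by $\mathbb E\|W_\rho\|^2+\varepsilon\,\mathbb E\|x_\Delta\|^4+\delta/\varepsilon$, and the infimum over $\rho$ and $\varepsilon$ gives the claim.

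(ii) Take $W=W_\rho$ and $r=4\theta\,\mathbf 1_B+2(\|x_\Delta\|^2-\theta)_+$. If a twin is in $B$, then $r+\tilde r\ge2\|x_\Delta\|^2+2\|\tilde x_\Delta\|^2\ge\|x_\Delta-\tilde x_\Delta\|^2$. Apply Lemma 1 and take the infimum over $\rho$. $\square$
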